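\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\relu{\mathrm{ReLU}}
\def\GG{\mathfrak{G}}

\begin{document}
\title{Affine Filters Make Spatial Graph Convolutional Networks Complete at Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Spatial Graph Convolutional Networks}
\institute{}
\maketitle

\begin{abstract}
A Spatial Graph Convolutional Network (SGCN) weights each neighbor of a node by a function of its relative position. On a pixel grid it can imitate any image filter, but this says little about what it can recognize in an irregular graph such as a molecule. We determine the depth at which these networks become complete, that is, distinguish all connected geometric graphs with at most $n$ nodes and diameter at most $D$. We prove that (i) $O(D\log n/\log D)$ layers suffice, even if the filters are fixed and affine, so that a node receives only a sum and a first moment of the features around it, (ii) on weighted graphs this order is necessary, however many ReLU filters are used, (iii) averaging over rotations gives a complete invariant of rigid motions at the same depth. No genericity assumption is made. For molecular graphs in three dimensions, $(5+o(1))D$ layers suffice and about $D/4$ are necessary.
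\end{abstract}

\section{Introduction}

A convolutional filter on an image knows which neighbor of a pixel lies in which direction. An ordinary graph convolution only adds up the features of the neighbors. As a result, it is at most as strong as color refinement \cite{xu,morris}, which confuses some non-isomorphic graphs and may take $n-1$ rounds to stabilize on $n$ nodes \cite{kiefer}. For graphs whose nodes have positions, Danel et al.~\cite{sgcn} proposed the Spatial Graph Convolutional Network (SGCN). It multiplies the features of each neighbor by ReLU functions of its relative position, and leaves rotations to data augmentation. They proved that on a grid, one layer with a filter for each entry of the mask reproduces any image convolution. Their main application, however, is chemistry, where positions are not known in advance. Can one such network, with a fixed set of filters, capture the entire structure of every input? How deep must it be?

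The ability to distinguish all non-isomorphic inputs is called \emph{completeness}. Message passing based on distances is incomplete \cite{pozdnyakov}. When all pairs of points interact, completeness is achieved by tensor features of high order \cite{dymmaron,hordan}, by features attached to tuples of points \cite{dellerose}, and, as shown recently, by vector features with nonlinear messages between all pairs \cite{dym26}. Less is known when messages are confined to the edges of a given sparse graph. Joshi et al.~\cite{joshi} and Sverdlov and Dym~\cite{sverdlov} analyze idealized layers that encode each neighborhood without loss. The concrete network of \cite{sverdlov} is complete on \emph{generic} connected graphs. The local result of Hordan et al.~\cite{hordan} uses a tensor order quadratic in the size of a neighborhood and excludes repeated congruent subconfigurations. Both assumptions rule out regular rings, repeated fragments and grids.

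In this paper we allow all such inputs and use a layer that is far from lossless. Its filters are affine, so it performs $d+1$ fixed sparse matrix multiplications in dimension $d$, followed by an update at each node. Of a group of neighbors with equal features, a node learns only their total weight and their centroid. We show that the lost information is always recovered within a number of layers close to the diameter, and that richer ReLU filters cannot improve the order of this number.

The results are the following.
\begin{itemize}
\item One network with affine filters and at most $3D\lfloor\log_{D+1}n\rfloor+4D+1$ layers determines the edges, features and positions, up to translation, of every connected geometric graph with at most $n$ nodes and diameter at most $D$ (Section~\ref{sec:upper}).
\item For $20\le D<n$, every SGCN that is complete on weighted graphs has more than $D\log n/(400\log D)$ layers, regardless of its filters, width and node updates (Section~\ref{sec:lower}).
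\item Rotation augmentation makes the network invariant to rigid motions and erases nothing else (Theorem~\ref{thm:network}). On molecular graphs, the optimal depth is $\Theta(D)$ (Corollary~\ref{cor:mol}).
\end{itemize}

We build on several known ideas. The Laplacian coordinates of a connected mesh with known connectivity determine it up to translation \cite{sorkine}, and Lemma~\ref{lem:match} applies the same principle to a pair of color classes. Following a smallest class resembles Hopcroft's argument \cite{hopcroft}. The passage from colors to one finite network uses the method of Amir et al.~\cite{amir}, and group averaging is standard \cite{yarotsky}. The new parts are the bound on the number of rounds and the matching construction.

\section{First-moment spatial graph convolutional network}

This section recalls the SGCN layer, singles out its affine special case and states the main theorem.

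A \emph{geometric graph} $G=(V,A,p,x)$ has a finite set of nodes $V$, a symmetric matrix of weights $a_{vw}\ge0$ with zero diagonal, pairwise distinct positions $p_v\in\R^d$, and features $x_v\in\R^f$, where $d,f\ge1$. Nodes $v,w$ are neighbors if $a_{vw}>0$. The graph is \emph{unweighted} if all weights are $0$ or $1$. Path lengths and diameters are counted in edges. Let $\GG(n,D)$ be the class of connected geometric graphs with at most $n$ nodes and diameter at most $D$. We write $G\cong G'$ if some bijection of the nodes preserves weights and features and shifts all positions by one vector.

\subsection{Spatial graph convolutions}

Given node features $h_v$, a filter $(U,b)$ computes
\begin{equation}\label{eq:sgcn}
\bar h_v(U,b)=\sum_{w}a_{vw}\,\relu\big(U^T(p_w-p_v)+b\big)\odot h_w ,
\end{equation}
where $\odot$ is the entrywise product. A layer has finitely many filters and an update function $\varphi$, and returns
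\[
h'_v=\varphi\big(h_v,\ \bar h_v(U^{(1)},b^{(1)}),\ \bar h_v(U^{(2)},b^{(2)}),\ \dots\big).
\]
An \emph{SGCN of depth $T$} applies one embedding function to each $x_v$, then $T$ layers, and then a readout, which is a function of the multiset of final features. This is the model of \cite{sgcn} with three common additions: edges may have weights, the update receives $h_v$ separately, and the update need not be a single ReLU layer. In our lower bound the embedding, updates and readout are arbitrary functions.

\subsection{First-moment convolutions}

A \emph{first-moment layer} has the form
\begin{equation}\label{eq:first}
h'_v=\varphi\Big(h_v,\ \sum_w a_{vw}h_w,\ \sum_w a_{vw}(p_w-p_v)h_w^T\Big).
\end{equation}
Since $1=\relu(1)$ and $y=\relu(y)-\relu(-y)$, it is an SGCN layer with $2d+1$ fixed filters. A \emph{first-moment network} uses only such layers.

\subsection{Completeness and data augmentation}

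Every SGCN gives equal outputs on $G\cong G'$. It is \emph{complete} on a class if, within that class, equal outputs imply $G\cong G'$.

Let $\Gamma$ be a closed subgroup of $O(d)$, and let $RG$ denote $G$ with positions $Rp_v$. We write $G\cong_\Gamma G'$ if $RG\cong G'$ for some $R\in\Gamma$. Test-time augmentation of a network $\mathcal N$ estimates its average
\[
\mathcal N_\Gamma(G)=\int_\Gamma \mathcal N(RG)\,dR
\]
with respect to the Haar probability measure. The choice $\Gamma=SO(d)$ keeps track of chirality, while $\Gamma=O(d)$ identifies mirror images.

\begin{theorem}\label{thm:main}
Let $1\le D<n$.
\begin{enumerate}
\item[(a)] Some first-moment network of depth $3D\lfloor\log_{D+1}n\rfloor+4D+1$ is complete on $\GG(n,D)$.
\item[(b)] If $D\ge20$, every SGCN that is complete on $\GG(n,D)$ has depth greater than $D\log n/(400\log D)$.
\end{enumerate}
Thus for $20\le D<n$, in every dimension, the least depth of a complete SGCN is $\Theta(D\log n/\log D)$.
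\end{theorem}

The assumptions on the graphs are needed. A component of a disconnected graph can be translated unnoticed. If all positions coincide, the layer is an ordinary graph convolution. On an infinite, equally spaced path with constant features, all first moments vanish at every depth, whatever the spacing.

\section{Relation between first moments and graph geometry}\label{sec:upper}

We first study a coloring procedure that records everything layers of the form \eqref{eq:first} can see. We then realize it by a single network.

\paragraph{Moment refinement.} For a node $v$ and a set of nodes $C$, put
\[
M(v,C)=\sum_{w\in C}a_{vw}\,(1,\ p_w-p_v)\in\R^{1+d}.
\]
Define colors by $c_0(v)=x_v$ and
\[
c_{t+1}(v)=\Big(c_t(v),\ \chi\mapsto M\big(v,c_t^{-1}(\chi)\big)\Big).
\]
The second entry is a finitely supported function of a color $\chi$, so colors in different graphs can be compared. Let $C_t(v)$ be the class of nodes with color $c_t(v)$. Classes can only split as $t$ grows. A node is \emph{resolved at time $t$} if its neighbors have pairwise different colors $c_t$. It then stays resolved.

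In the next three lemmas, $G\in\GG(n,D)$ is fixed. The first shows that a class which survives two rounds is joined to the adjacent classes by translations.

\begin{lemma}\label{lem:match}
Suppose that $C_{t+2}(v)=C_t(v)$, and let $w$ be a neighbor of $v$. Then $|C_{t+1}(w)|=|C_t(v)|$, and $w$ is the only neighbor of $v$ in $C_{t+1}(w)$.
\end{lemma}

\begin{proof}
Put $I=C_t(v)$ and $J=C_{t+1}(w)$. The nodes of $I$ have one color at time $t+2$, and $J$ is a class at time $t+1$. Hence $M(i,J)=\alpha(1,y)$ for all $i\in I$, with a common $\alpha>0$ and $y\in\R^d$. Likewise, the nodes of $J$ have one color at time $t+1$, and $I$ is a class at time $t$. Hence $M(j,I)=\alpha'(1,y')$ for all $j\in J$, with $\alpha'>0$. Summing over $I\times J$ and using the symmetry of $A$ gives $\alpha|I|=\alpha'|J|$ and $y'=-y$.

Let $e_{ij}=p_j-p_i-y$. Then $\sum_{j\in J}a_{ij}e_{ij}=0$ for every $i\in I$, and $\sum_{i\in I}a_{ij}e_{ij}=0$ for every $j\in J$. Consequently,
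\[
\sum_{i\in I,\,j\in J}a_{ij}\|e_{ij}\|^2
=\sum_{j\in J}\Big\langle p_j,\sum_{i\in I}a_{ij}e_{ij}\Big\rangle
-\sum_{i\in I}\Big\langle p_i+y,\sum_{j\in J}a_{ij}e_{ij}\Big\rangle=0 .
\]
So $p_j=p_i+y$ whenever $i\in I$ and $j\in J$ are neighbors. Positions are distinct and $\alpha,\alpha'>0$. Therefore each node of $I$ has exactly one neighbor in $J$, and conversely. \qed
\end{proof}

Let $\mu_t$ be the size of a smallest class at time $t$. By Lemma~\ref{lem:match}, a class either splits or passes its size on to its neighbors. Along a path, the splits are therefore all charged to the size of the first class.

\begin{lemma}\label{lem:phase}
Let $r\ge1$ be an integer and $t'=t+D+2r$. Then $\mu_{t'}\le\mu_t/(r+1)$, or every node is resolved at time $t'$.
\end{lemma}

\begin{proof}
Assume that $\mu_{t'}>\mu_t/(r+1)$, and fix a node $z$. Choose a path of length at most $D$ to $z$ from a node $v_0$ with $|C_t(v_0)|=\mu_t$. A token $(v,\tau)$ starts at $(v_0,t)$ and follows these rules.
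\begin{itemize}
\item If $C_{\tau+2}(v)\ne C_\tau(v)$, it \emph{waits} and becomes $(v,\tau+2)$.
\item Otherwise, it stops if $v=z$. If $v\neq z$, it \emph{advances} to $(w,\tau+1)$, where $w$ is the next node of the path.
\end{itemize}
By Lemma~\ref{lem:match}, advancing does not change $|C_\tau(v)|$. The token advances at most $D$ times, so each of its first $r$ waits ends by time $t'$. Every class at a time up to $t'$ has at least $\mu_{t'}$ nodes. Hence each of these waits reduces $|C_\tau(v)|$ by at least $\mu_{t'}$. After $r$ waits, the class of the token would have at most $\mu_t-r\mu_{t'}<\mu_{t'}$ nodes, which is impossible.

Thus the token waits fewer than $r$ times, and stops at some $(z,\tau)$ with $\tau+2\le t'$ and $C_{\tau+2}(z)=C_\tau(z)$. Lemma~\ref{lem:match}, applied to every neighbor of $z$, shows that $z$ is resolved at time $\tau+1$. \qed
\end{proof}

\begin{lemma}\label{lem:discrete}
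If every node is resolved at time $t$, then all nodes have different colors at time $t+D$.
\end{lemma}

\begin{proof}
Let $\tau\ge t$, let $c_{\tau+1}(u)=c_{\tau+1}(u')$, and let $w$ be a neighbor of $u$. We have $M(u,C_\tau(w))=M(u',C_\tau(w))$, and each of $u,u'$ has at most one neighbor in $C_\tau(w)$. So $u'$ has a neighbor $w'$ with $c_\tau(w')=c_\tau(w)$ and $p_{w'}-p_{u'}=p_w-p_u$.

Suppose now that $c_{t+D}(v)=c_{t+D}(v')$ and $y=p_{v'}-p_v\ne0$. Let $z$ maximize $\langle p_z,y\rangle$. Repeating the previous step along a shortest path from $v$ to $z$, we find a node at the position $p_z+y$. This contradicts the choice of $z$. \qed
\end{proof}

\begin{theorem}\label{thm:refine}
For an integer $r\ge1$, let
\[
T_r=(D+2r)\big(\lfloor\log_{r+1}n\rfloor+1\big)+D+1 .
\]
In every $G\in\GG(n,D)$, all nodes have different colors at time $T_r-1$. If $G,G'\in\GG(n,D)$ have the same multiset of colors at time $T_r$, then $G\cong G'$.
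\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:phase} to $\lfloor\log_{r+1}n\rfloor+1$ consecutive intervals of length $D+2r$, starting at time $0$. Since $1\le\mu_t\le n$, its first alternative cannot hold in all of them. So every node is resolved at the end of the last interval, and Lemma~\ref{lem:discrete} gives the first claim.

Let $v\mapsto v'$ be a bijection from $G$ to $G'$ that preserves colors at time $T_r$. It preserves all earlier colors, including the features. The classes at time $T_r-1$ are single nodes, so $M(v,\{w\})=M(v',\{w'\})$ for all $v,w$. Thus $a_{vw}=a_{v'w'}$, and $p_{w'}-p_w=p_{v'}-p_v$ for neighbors $v,w$. By connectivity, all positions are shifted by one vector. \qed
\end{proof}

\paragraph{One network for all graphs.} Fix a real-analytic, non-polynomial function $\sigma:\R\to\R$, for example $\tanh$. We use two published facts.
\begin{enumerate}
\item[(F1)] The functions $z\mapsto\sigma(u^Tz+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\R^N$, and the same holds for ReLU \cite{leshno}. Hence, for each nonzero finite signed measure $\nu$ with compact support, $\int\sigma(u^Tz+b)\,d\nu(z)\ne0$ for some $(u,b)$.
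\item[(F2)] Let $F:\R^N\times\R^{N'}\to\R$ be real-analytic and $W>N$. For almost every $(\vartheta_1,\dots,\vartheta_W)$, each $z$ with $F(z,\vartheta_1)=\dots=F(z,\vartheta_W)=0$ satisfies $F(z,\vartheta)=0$ for all $\vartheta$. This is a special case of the finite witness theorem \cite{amir}.
\end{enumerate}

\begin{theorem}\label{thm:network}
Let $T=T_r$ and $W=n(n-1)+2n(d+f)+1$. If only unweighted graphs are considered, one may take $W=2n(d+f)+1$. Let $\Gamma$ be a closed subgroup of $O(d)$.
\begin{enumerate}
\item[(a)] There is a first-moment network $\Phi$ of depth $T$ that is complete on $\GG(n,D)$. It has $W$ channels, its embedding and updates are affine maps followed by $\sigma$, and its readout is the sum over the nodes.
\item[(b)] Appending to $\Phi$ one affine map into $\R^W$, followed by $\sigma$, gives a network $\mathcal N$ such that, for all $G,G'\in\GG(n,D)$,
\[
\mathcal N_\Gamma(G)=\mathcal N_\Gamma(G')\iff G\cong_\Gamma G' .
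\]
\item[(c)] Let $K\subset\GG(n,D)$ be a compact set of graphs on a fixed set of nodes, and let $Y:K\to\R$ be continuous and constant on $\cong_\Gamma$-classes. For every $\varepsilon>0$, some first-moment network $\mathcal N'$ of depth $T$, built from ReLU networks and sum pooling, satisfies $|\mathcal N'(RG)-Y(G)|<\varepsilon$ for all $G\in K$ and $R\in\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider one channel with parameters $\vartheta=(u_t,b_t)_{t=0}^T$:
\[
z^0_v=x_v,\qquad h^t_v=\sigma(u_t^Tz^t_v+b_t),\qquad
z^{t+1}_v=\Big(h^t_v,\ \sum_w a_{vw}(1,p_w-p_v)\,h^t_w\Big).
\]
Let $F_\vartheta(G)$ be the sum of the final features $h^t_v$, $t=T$. Nodes with equal $c_t$ always have equal $z^t$. Fix $G\not\cong G'$ in $\GG(n,D)$. We choose the parameters successively so that, in the disjoint union of $G$ and $G'$, nodes with different $c_t$ have different $z^t$.

This holds for $t=0$. Assume it for $t$, and write $z^t_C$ for the value of $z^t$ on a class $C$. If $c_{t+1}(v)\ne c_{t+1}(v')$, then either $\delta_{z^t_v}-\delta_{z^t_{v'}}$ or some coordinate of
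\[
\sum_C\big(M(v,C)-M(v',C)\big)\,\delta_{z^t_C}
\]
is a nonzero measure $\nu$, where $\delta_z$ is the unit mass at $z$. The corresponding coordinate of $z^{t+1}_v-z^{t+1}_{v'}$ equals $\int\sigma(u_t^Tz+b_t)\,d\nu(z)$. By (F1), this analytic function of $(u_t,b_t)$ is not identically zero, so its zeros form a null set. There are finitely many pairs $v,v'$, so one $(u_t,b_t)$ works for all of them.

By Theorem~\ref{thm:refine}, the multisets of the final vectors $z^t_v$ in $G$ and $G'$ differ. So (F1) provides $(u_T,b_T)$ with $F_\vartheta(G)\ne F_\vartheta(G')$.

For each pair of graph sizes, $F_\vartheta(G)-F_\vartheta(G')$ is defined and analytic for all real values of $\vartheta$ and of the weights, positions and features. The two graphs have at most $W-1$ such coordinates. In the unweighted case we fix the two adjacency matrices as well, which leaves at most $2n(d+f)$ coordinates. There are finitely many cases. By (F2), for almost every $(\vartheta_1,\dots,\vartheta_W)$ the network $\Phi=(F_{\vartheta_1},\dots,F_{\vartheta_W})$ is complete.

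(b) Put $\Psi_{u,b}(G)=\int_\Gamma\sigma(u^T\Phi(RG)+b)\,dR$. This function is constant on $\cong_\Gamma$-classes. It is analytic in $(G,u,b)$, because the integrand is jointly analytic in these variables and the entries of $R$, and $\Gamma$ is compact. If $G\not\cong_\Gamma G'$, then by (a) the distributions of $\Phi(RG)$ and $\Phi(RG')$ have disjoint compact supports. By (F1), $\Psi_{u,b}(G)\ne\Psi_{u,b}(G')$ for some $(u,b)$. Applying (F2) as before gives $W$ pairs $(u,b)$ that together separate all such $G,G'$.

(c) The map $(R,G)\mapsto\Phi(RG)$ is continuous on the compact set $\Gamma\times K$, and by (a), $Y(G)$ is constant on its fibers. Hence $Y(G)=\rho(\Phi(RG))$ for a continuous function $\rho$ on its image. Approximate $\rho$ by a ReLU network using (F1). All intermediate values of $\Phi$ are bounded on $\Gamma\times K$. Replacing $\sigma$ by a sufficiently close piecewise linear function on a large interval therefore changes the output by an arbitrarily small amount. \qed
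\end{proof}

Theorem~\ref{thm:main}(a) is the case $r=D$ of Theorem~\ref{thm:network}(a).

\section{Lower bounds: molecular chains and slowly revealed geometry}\label{sec:lower}

We first show that a depth proportional to $D$ is needed already on paths, which settles the molecular case. We then construct graphs that require the additional factor $\log n/\log D$.

\paragraph{Molecular graphs.} The following example is a variant of the chains of \cite{joshi}.

\begin{lemma}\label{lem:path}
For $D\ge4$, there are two non-congruent unweighted paths with $D$ edges of unit length that no SGCN of depth $T\le(D-3)/4$ distinguishes.
\end{lemma}

\begin{proof}
Place the nodes $0,\dots,D$ on a line at unit spacing. Give one node $j$ a fixed nonzero feature, and all others the feature zero. Take $j=\lfloor D/2\rfloor$ in one graph and $j=\lfloor D/2\rfloor-1$ in the other. The final feature of a node $i$ is determined by $\min(i,T)$, by $\min(D-i,T)$, and by the offset $j-i$ if $|j-i|\le T$. In both graphs $j$ is at distance at least $2T$ from the ends. Hence the multiset of these data is the same. \qed
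\end{proof}

\begin{corollary}\label{cor:mol}
Fix $d$ and $\lambda\ge1$. Consider connected unweighted graphs of diameter at most $D$ whose nodes are at least $1$ apart and whose edges have length at most $\lambda$. As $D\to\infty$, a first-moment network of depth $(d+2+o(1))D$ is complete on this class, and every complete SGCN has depth greater than $(D-3)/4$.
\end{corollary}

\begin{proof}
Comparing volumes of balls gives $n\le(2\lambda D+1)^d$. For $r=\lceil D/\log D\rceil$ and large $D$ we get $\lfloor\log_{r+1}n\rfloor\le d$, so $T_r\le(d+2+o(1))D$. Apply Theorem~\ref{thm:network} and Lemma~\ref{lem:path}. \qed
\end{proof}

\paragraph{Digits and cables.} In the general construction, positions are numbers with about $\log n/\log D$ digits in a base of order $D$. A network will need order $D$ layers to learn each further pair of digits.

Fix integers $L\ge3$ and $q\ge1$, and put
\[
k=2q+1,\quad m=2L+1,\quad X=\{-L,\dots,L\}^k,\quad \pi(v)=\sum_{j=1}^k m^{-j}v_j .
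\]
The map $\pi$ is injective on $X$. Let $Q_s$ be the partition of $X$ by the first $s$ digits. For a matrix $B$ indexed by $X$, write
\[
M_B(v,C)=\sum_{w\in C}B_{vw}\big(1,\ \pi(w)-\pi(v)\big).
\]
Call $(\xi,\eta)\in X\times\{-1,0,1\}^k$ \emph{admissible} if $\xi_j\ne\eta_j$ for all $j$. The next lemma joins $\xi$ to $\eta$ by an edge while releasing information about the digits slowly.

\begin{lemma}\label{lem:gadget}
For every admissible $(\xi,\eta)$ there are symmetric nonnegative matrices $B,B'$ indexed by $X$ with the following properties.
\begin{enumerate}
\item[(a)] $B_{\xi\eta}>0=B'_{\xi\eta}$, and the support of $B'$ is contained in that of $B$.
\item[(b)] For every $0\le s\le k-3$ there are partitions $P_0=Q_s,P_1,\dots,P_{L-2}$ of $X$, each refining the previous one and all refined by $Q_{s+2}$, such that for $0\le\tau\le L-3$ and $C\in P_\tau$,
\[
M_B(v,C)=M_{B'}(v,C),
\]
and this value depends on $v$ only through its block in $P_{\tau+1}$.
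\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} For a level $1\le j<k$, the \emph{cable} is the strictly monotone sequence of digits $\kappa_0,\dots,\kappa_L$ that starts with $\kappa_0=\xi_j$, $\kappa_1=\eta_j$ and continues in the same direction in unit steps. It stays in $\{-L,\dots,L\}$ because $|\eta_j|\le1$. At this level, the digit $\kappa_i$ has \emph{height} $i$, and digits off the cable have height $L$. The digits $\kappa_0,\kappa_1$ are \emph{special}.

For $j=k,\dots,1$ we define a symmetric nonnegative matrix $B_j$, indexed by the suffixes $(v_j,\dots,v_k)$, with all row sums equal to $1$. Its \emph{drift} will depend only on the leading digit:
\begin{equation}\label{eq:drift}
\sum_w (B_j)_{vw}\big(\pi(w)-\pi(v)\big)=g_j(v_j).
\end{equation}
Here $\pi$ of a suffix is the corresponding part of the defining sum. By symmetry of $B_j$, \eqref{eq:drift} implies $\sum_z g_j(z)=0$. We start with the matrix $B_k$ whose entries all equal $1/m$.

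Suppose $B_{j+1}$ is given, and put $g=g_{j+1}$ and $\Delta_i=m^{-j}(\kappa_{i+1}-\kappa_i)$. The numbers $\Delta_i$ have a common sign. Let $\gamma=\gamma_j$ have this sign, and let $\theta=\theta_j>0$. Write a suffix as $(\kappa,z,\omega)$, where $\kappa$ is digit $j$, $z$ is digit $j+1$, and $\omega$ is the possibly empty remainder. The matrix $B_j$ is the sum of the following symmetric contributions.
\begin{enumerate}
\item[(B1)] The block between the leading digits $\kappa_0$ and $\kappa_1$ is $\theta B_{j+1}$.
\item[(B2)] For $0\le i\le L-2$, the suffixes $(\kappa_i,z,\omega)$ and $(\kappa_{i+1},z,\omega)$ are joined with weight $\beta_i(z)$, where
\[
\beta_0(z)=\frac{\gamma-\theta g(z)}{\Delta_0}-\theta,\qquad
\beta_i(z)=\frac{(i+1)\gamma-2\theta g(z)}{\Delta_i}\quad(i\ge1).
\]
\item[(B3)] For all $z,z'$, the suffixes $(\kappa_{L-1},z,\omega)$ and $(\kappa_L,z',\omega)$ are joined with weight
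\[
\frac{L\gamma-2\theta g(z)}{m\,\big(\Delta_{L-1}+m^{-j-1}(z'-z)\big)} .
\]
\item[(B4)] The diagonal entries complete the row sums to $1$.
\end{enumerate}
The denominator in (B3) has the sign of $\gamma$, because $|z'-z|<m$. Choose $|\gamma|$ so small that all weights in (B2)--(B4) are positive for $\theta=0$. Then choose $\theta>0$ so small that they remain positive.

The drifts at the leading digits $\kappa_0$ and $\kappa_1$ are, respectively,
\begin{align*}
\theta(\Delta_0+g(z))+\beta_0(z)\Delta_0&=\gamma,\\
\theta(-\Delta_0+g(z))-\beta_0(z)\Delta_0+\beta_1(z)\Delta_1&=\gamma .
\end{align*}
At $\kappa_i$ with $2\le i\le L-1$, the drift is
\[
\big((i+1)\gamma-2\theta g(z)\big)-\big(i\gamma-2\theta g(z)\big)=\gamma .
\]
At $\kappa_L$ it is $-\frac1m\sum_z(L\gamma-2\theta g(z))=-L\gamma$, and off the cable it is $0$. This proves \eqref{eq:drift}. Moreover, $g_j$ does not depend on $\theta_j$, and
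\begin{equation}\label{eq:const}
g_j(\kappa)=\gamma_j\quad\text{for every digit $\kappa$ of height at most $L-1$.}
\end{equation}

Let $B=B_1$. Define $B'$ with the same parameters, except that $\theta_{k-1}$ is replaced by $0$. This changes none of the functions $g_j$, and none of the weights (B2)--(B4) at levels $j\le k-2$. It creates no new nonzero entry. Since $\xi$ and $\eta$ differ in every digit, only the blocks (B1) contribute to the entry $(\xi,\eta)$. It equals $\theta_1\cdots\theta_{k-1}/m$ in $B$ and $0$ in $B'$. This proves (a).

\smallskip
\emph{Step 2: the rows of $B$ and $B'$.} Unroll the recursion. If $j<k$ and $v_1,\dots,v_{j-1}$ are special, the row of $v$ contains the entries (B2)--(B4) of $B_j$, multiplied by $\theta_1\cdots\theta_{j-1}$ and combined with the exchange $\kappa_0\leftrightarrow\kappa_1$ in each of the first $j-1$ digits. We call these the \emph{moves of level $j$}. The definitions give three observations.
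\begin{enumerate}
\item[(O1)] The moves of level $j$ depend on, and change, only the first $j+1$ digits.
\item[(O2)] If $v_j$ has height at most $L-2$, a move of level $j$ changes only the first $j$ digits, and changes each of their heights by at most one. Its weight depends on $v_{j+1}$ only through $g_{j+1}(v_{j+1})$.
\item[(O3)] After the moves of levels at most $j$ are removed, the rest of the row is zero unless $v_1,\dots,v_j$ are all special. In that case it is $\theta_1\cdots\theta_j$ times a row of $B_{j+1}$, combined with the exchange in the first $j$ digits.
\end{enumerate}

Fix $0\le s\le k-3$. Put $Z_0=X$ and, for $1\le\tau\le L-2$,
\[
Z_\tau=\{v\in X:\ v_1,\dots,v_{s+1}\text{ all have height at most }L-1-\tau\}.
\]
We claim the following.
\begin{enumerate}
\item[(i)] For $v\in Z_1$ and $C\in Q_s$, the vectors $M_B(v,C)$ and $M_{B'}(v,C)$ are equal and depend on $v$ only through its first $s$ digits.
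\item[(ii)] For $v\notin Z_{L-2}$ and $C\in Q_{s+2}$, they are equal and depend on $v$ only through its first $s+2$ digits.
\item[(iii)] If $v\in Z_{\tau+1}$, its rows in $B$ and $B'$ are supported in $Z_\tau$.
\end{enumerate}
For (i), by (O2) and \eqref{eq:const}, the moves of levels at most $s$ depend on, and change, only the first $s$ digits. By (O3), the rest of the row is present only if these digits are special, and then it lies in one block of $Q_s$. There it contributes
\[
\theta_1\cdots\theta_s\,\big(1,\ y+g_{s+1}(v_{s+1})\big)=\theta_1\cdots\theta_s\,(1,\ y+\gamma_{s+1}),
\]
where $y$ is the change of $\pi$ caused by exchanging the first $s$ digits. None of this involves $\theta_{k-1}$.

For (ii), one of $v_1,\dots,v_{s+1}$ is not special. By (O3), the row consists of moves of levels at most $s+1\le k-2$. These are the same in $B$ and $B'$, and (O1) applies.

For (iii), use (O2) at the levels up to $s+1$ and (O3) for the rest of the row. Each of the first $s+1$ heights changes by at most one.

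\smallskip
\emph{Step 3: the partitions.} Each $Z_\tau$ is a union of blocks of $Q_{s+2}$. Let $P_\tau$ consist of the nonempty sets $C\cap Z_\tau$ with $C\in Q_s$, together with the blocks of $Q_{s+2}$ outside $Z_\tau$. The sets $Z_\tau$ decrease, so these partitions are nested as required.

Let $\tau\le L-3$. If $v\in Z_{\tau+1}$, then by (iii) its moments vanish on the blocks outside $Z_\tau$, and its moment on $C\cap Z_\tau$ equals its moment on $C$. So (b) follows from (i). If $v\notin Z_{\tau+1}$, then $v\notin Z_{L-2}$. Every block of $P_\tau$ is a union of blocks of $Q_{s+2}$, so (b) follows from (ii). \qed
\end{proof}

\paragraph{Assembling the graphs.} Using all admissible pairs makes the diameter small. We place their matrices at the ends of long arms, so that what is revealed at one of them reaches the others only after a delay.

\begin{theorem}\label{thm:lower}
Let $L\ge3$ and $q\ge1$. For every SGCN of depth at most $q(L-2)$, there are $G,G'\in\GG\big((2L+1)^{6q+4},\,6L+2\big)$ with different numbers of edges on which it has the same output.
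\end{theorem}

\begin{proof}
The set of nodes is a disjoint union of copies of $X$, called \emph{sheets}. Two sheets are \emph{matched} if corresponding nodes are joined by edges of weight $1$. There is one sheet called the \emph{hub}. There is one \emph{arm} for every admissible pair, and an extra arm that repeats one of the pairs.

An arm has one sheet of each index $\ell=1,\dots,L-1$ and two sheets of index $0$. Its sheets with consecutive indices are matched, and its sheet of index $L-1$ is matched to the hub. In $G$, node $v$ of one sheet of index $0$ is joined to node $w$ of the other with weight $B_{vw}$, where $B$ is the matrix of the arm's pair. The graph $G'$ is the same, except that its extra arm uses $B'$. All input features are zero. By Lemma~\ref{lem:gadget}(a), $G'$ has fewer edges than $G$.

\smallskip
\emph{Size and diameter.} There are $3^k(m-1)^k+1\le(3m)^k$ arms. So the number of nodes is at most
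\[
m^k\big(1+(L+1)(3m)^k\big)\le m^{3k+1}=m^{6q+4}.
\]
Every node is within distance $L$ of the hub. In both graphs, the hub nodes of an admissible pair are within distance $2L+1$. For any $\xi,\xi'\in X$, some $\eta\in\{-1,0,1\}^k$ differs from both in every digit. Hence the diameter is at most $2L+2(2L+1)=6L+2$.

\smallskip
\emph{Positions.} The network has finitely many filters, and all their coordinates are locally affine outside a finite union of hyperplanes. Give the sheets $S$ distinct offsets $o_S\in\R^d$ such that no difference $o_S-o_{S'}$, $S\ne S'$, lies on these hyperplanes. Fix a unit vector $e$ and place node $v$ of sheet $S$ at $o_S+\varepsilon\pi(v)e$. For small $\varepsilon>0$ all positions are distinct. Moreover, on the edges from one given sheet to another, every filter coordinate is an affine function of $\pi(w)-\pi(v)$.

\smallskip
\emph{Propagation.} Assign a partition of $X$ to each sheet. We say that the features after some layer \emph{respect} this assignment if they agree in $G$ and $G'$ node by node, and are constant on every block of every sheet. Initially they respect $Q_0$ on all sheets.

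Suppose that after $t$ layers they respect $Q_s$ on all sheets, where $s\le k-3$. We claim that for $0\le\tau\le L-2$, the features after $t+\tau$ layers respect $Q_s$ on the hub and $P_{\max(\tau-\ell,0)}$ on each sheet of index $\ell$. Here each arm uses its own partitions from Lemma~\ref{lem:gadget}(b).

The case $\tau=0$ is the assumption. Suppose the claim holds for some $\tau\le L-3$, and consider the next layer. Between two matched sheets, all edges have the same displacement. The sheets adjacent to the hub still respect $Q_s$, so the new features on the hub do too. For a node in a sheet of index $\ell$, its own feature and those of its matched neighbors are determined by its block in $P_{\max(\tau+1-\ell,0)}$. This settles the case $\ell\ge1$.

A node $v$ in a sheet of index $0$ also receives messages through $B$ or $B'$. In the other sheet of index $0$, features are constant on each $C\in P_\tau$. The filters are affine on these edges, so the contribution of $C$ to \eqref{eq:sgcn} is a fixed linear function of $M_B(v,C)$ or $M_{B'}(v,C)$. By Lemma~\ref{lem:gadget}(b), it is the same in both graphs and depends only on the block of $v$ in $P_{\tau+1}$. The claim follows.

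In particular, after $t+L-2$ layers the features respect $Q_{s+2}$ on all sheets. Apply this for $s=0,2,\dots,2q-2=k-3$. The features of $G$ and $G'$ agree node by node throughout the first $q(L-2)$ layers, so the outputs are equal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $\Lambda=\log n/\log D$. If $\Lambda<10$, Lemma~\ref{lem:path} shows that the depth exceeds $(D-3)/4>D\Lambda/400$. Otherwise put
\[
L=\lfloor(D-2)/6\rfloor\ge3,\qquad q=\lfloor(\Lambda-4)/6\rfloor\ge1 .
\]
Then $6L+2\le D$ and $(2L+1)^{6q+4}\le D^\Lambda=n$. By Theorem~\ref{thm:lower}, the depth exceeds $q(L-2)$. Finally, $\Lambda<6q+10\le16q$ and $D\le6L+7\le25(L-2)$, so $q(L-2)>D\Lambda/400$. \qed
\end{proof}

\paragraph{Scope of the lower bound.} The proof uses only that the filters are piecewise affine. It therefore also covers filters computed from $p_w-p_v$ by deep ReLU networks. It covers any fixed finite set of test-time rotations, since these only add hyperplanes for the offsets to avoid. For first-moment networks the offsets need only be distinct, and the outputs on $RG$ and $RG'$ agree for every $R$. So the depth in Theorem~\ref{thm:network}(b), with $r=D$, also has optimal order.

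In contrast, consider an idealized layer that passes on the whole multiset of triples $(a_{vw},p_w-p_v,h_w)$. The proof of Lemma~\ref{lem:discrete} then applies from time $0$, and $D+1$ layers suffice. Up to constants, the factor $\log n/\log D$ is thus exactly the cost in depth of using affine or ReLU filters.

\section{Conclusion}

Spatial graph convolutions do not need to tell the neighbors of a node apart within one layer. On a finite connected graph, sums and first moments determine the entire input after $O(D\log n/\log D)$ layers, and averaging over rotations removes only the orientation. On weighted graphs no bank of ReLU filters improves this order, and on molecular graphs the optimal depth is proportional to the diameter.

Two questions remain open. First, Theorem~\ref{thm:lower} uses real edge weights. For unweighted graphs our bounds match when $n\le D^{O(1)}$, but for smaller diameters they leave a gap between $D$ and $D\log n/\log D$. Second, our results concern exact separation and approximation on compact sets. They do not bound the numerical precision that a complete network needs.

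\begin{thebibliography}{99}

\bibitem{amir} Amir, T., Gortler, S.J., Avni, I., Ravina, R., Dym, N.: Neural injective functions for multisets, measures and graphs via a finite witness theorem. In: NeurIPS (2023). arXiv:2306.06529

\bibitem{sgcn} Danel, T., Spurek, P., Tabor, J., \'Smieja, M., Struski, \L., S\l{}owik, A., Maziarka, \L.: Spatial graph convolutional networks. In: ICONIP (2020). arXiv:1909.05310

\bibitem{dellerose} Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M., Barcel\'o, P.: Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. In: NeurIPS (2023)

\bibitem{dym26} Dym, N., Amir, T., Dang, G.C., Morris, C.: A complete geometric message-passing architecture for point clouds. arXiv:2611.26384 (2026)

\bibitem{dymmaron} Dym, N., Maron, H.: On the universality of rotation equivariant point cloud networks. In: ICLR (2021)

\bibitem{hopcroft} Hopcroft, J.: An $n\log n$ algorithm for minimizing states in a finite automaton. In: Theory of Machines and Computations, pp. 189--196. Academic Press (1971)

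\bibitem{hordan} Hordan, S., Derksen, H., Petrache, M., Dym, N.: Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612 (2026)

\bibitem{joshi} Joshi, C.K., Bodnar, C., Mathis, S.V., Cohen, T., Li\`o, P.: On the expressive power of geometric graph neural networks. In: ICML (2023). arXiv:2301.09308

\bibitem{kiefer} Kiefer, S., McKay, B.D.: The iteration number of colour refinement. In: ICALP (2020). arXiv:2005.10182

\bibitem{leshno} Leshno, M., Lin, V.Y., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks \textbf{6}(6), 861--867 (1993)

\bibitem{morris} Morris, C., Ritzert, M., Fey, M., Hamilton, W.L., Lenssen, J.E., Rattan, G., Grohe, M.: Weisfeiler and Leman go neural: higher-order graph neural networks. In: AAAI (2019)

\bibitem{pozdnyakov} Pozdnyakov, S.N., Ceriotti, M.: Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136 (2022)

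\bibitem{sorkine} Sorkine, O., Cohen-Or, D., Lipman, Y., Alexa, M., R\"ossl, C., Seidel, H.P.: Laplacian surface editing. In: Symposium on Geometry Processing (2004)

\bibitem{sverdlov} Sverdlov, Y., Dym, N.: On the expressive power of sparse geometric MPNNs. In: ICLR (2025). arXiv:2407.02025

\bibitem{xu} Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural networks? In: ICLR (2019)

\bibitem{yarotsky} Yarotsky, D.: Universal approximations of invariant maps by neural networks. Constructive Approximation \textbf{55}, 407--474 (2022)

\end{thebibliography}
\end{document}
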